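# The Regret of Bandit Optimal Transport for Every Pair of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bandit Optimal Transport (BOT), an agent repeatedly couples two known marginals and observes only the noisy total cost of its plan. We ask how the marginals determine the difficulty of this problem. For Lipschitz or Hölder costs, we give an explicit functional of the masses of small balls which equals the minimax regret, up to logarithmic factors in the horizon $T$. This holds at every horizon and for every pair of probability measures on Euclidean spaces, doubling spaces or countable sets, with constants that do not depend on the measures. The formula shows that the weights of a finite problem can change its regret polynomially, and that no notion of dimension governs the regret of infinite ones. For instance, the uniform law on $[0,1]$ and a Zipf law each have regret $\tilde\Theta(T^{4/5})$ when transported to themselves, but only $\tilde\Theta(T^{3/4})$ when transported to each other.

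## 1 Introduction

Optimal Transport (OT) seeks the cheapest way to allocate a supply $\mu$ to a demand $\nu$. When the allocation is repeated, its cost can be learned along the way. Croissant (2025) formalised this as a stochastic bandit in which the marginals are known, the actions are their couplings, and the feedback is the noisy cost of the whole plan.

Existing guarantees for this problem are organised around the regularity of the cost. Yet the marginals define the action set, and in applications they are far from homogeneous. A market may have a few large buyers and a long tail of small ones, or match a continuum of customers to finitely many depots. This leads to our question: *given two marginals, how hard is it to learn to transport one to the other?* One might expect to assign a dimension to each marginal and combine the two numbers. We will see that no monotone rule of this kind is correct.

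**Contributions.** We show that, up to logarithmic factors and an additive constant, the minimax regret is

$$\Phi_T(\mu,\nu):=\sup_{h,\tau\in(0,1]}\ \min\Big\{Th\tau,\ \sqrt{T\tau\,\mathbb E\big[UV(U+V)\big]}\Big\}.\tag{1}$$

Here $U$ is, roughly, the reciprocal $\mu$-mass of the ball of radius $h$ around a $\mu$-random point, capped at its upper $\tau$-quantile, and $V$ is its independent counterpart for $\nu$. The upper bound holds on all Polish spaces. The lower bound needs a finite-dimensionality condition on the spaces, and none on the measures. We evaluate (1) for finite, regular and heavy-tailed marginals.

**Organisation.** Section 2 defines the problem, and Section 3 reviews related work and the obstacles to a solution. Section 4 presents the algorithm, the bounds and their consequences. Section 5 lists open directions. Complete proofs are in the appendices.

## 2 Setting

### 2.1 The decision problem

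Let $\mu,\nu$ be Borel probability measures on Polish metric spaces $\mathcal M_\mu,\mathcal M_\nu$ of diameter at most $1$. Both metrics are denoted by $\rho$, and $B(x,h)$ is a closed ball. With $\Pi(\mu,\nu)$ the set of couplings and $\langle c|\pi\rangle:=\int c\,\mathrm d\pi$, the Kantorovich problem is

$$\mathrm{Kant.}(\mu,\nu,c):=\inf_{\pi\in\Pi(\mu,\nu)}\langle c|\pi\rangle .$$

The cost belongs to the class $\mathscr C$ of functions with

$$|c|\le1\qquad\text{and}\qquad|c(x,y)-c(x',y')|\le\rho(x,x')+\rho(y,y').$$

The metric $\rho=1\wedge\|\cdot\|_\infty^s$ on $\mathbb R^d$, with $s\in(0,1]$, gives bounded $s$-Hölder costs. With the discrete metric on countable sets, $\mathscr C$ contains every cost with values in $[0,1]$.

### 2.2 The learning problem

The agent knows $(\mu,\nu,T)$ but not the cost $c^*\in\mathscr C$. In round $t$ it selects $\pi_t\in\Pi(\mu,\nu)$, possibly at random, and observes $C_t:=\langle c^*|\pi_t\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. We study the minimax regret

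$$\mathscr R_T^*(\mu,\nu):=\inf_{\text{algorithms}}\ \sup_{c^*\in\mathscr C}\ \mathbb E\sum_{t=1}^T\big(C_t-\mathrm{Kant.}(\mu,\nu,c^*)\big).$$

Throughout, $\Lambda:=\log(eT)$, and $\lesssim$ hides a universal constant.

## 3 Challenges, related work, and contributions

### 3.1 Learning and optimal transport

**Sequential transport.** Guo et al. (2022) and Zhu and Ryzhov (2023) studied adversarial and parametric semi-discrete problems, respectively. Croissant (2025) introduced BOT and proved upper bounds driven by the decay of the coefficients of the cost in a basis. The revised version (Croissant, 2026) gives $\tilde{\mathcal O}(p\sqrt T)$ for $p$-dimensional models, which is $\tilde{\mathcal O}(KK'\sqrt T)$ for a $K\times K'$ cost matrix. These results do not determine the regret of a given pair of marginals. The rate $\tilde{\mathcal O}(\sqrt{KK'T})$ announced in the first version is not attainable in general, by Corollary 4.5.

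**Statistical transport.** Rates for empirical measures depend on the number of balls needed to cover most of the mass (Dudley, 1969; Weed and Bach, 2019). We borrow from this work the idea of discarding a scale-dependent amount of mass. The empirical OT cost adapts to the simpler of the two marginals (Hundrieser et al., 2024). For regular marginals, BOT behaves in the opposite way: the larger dimension is counted twice.

### 3.2 On bandit algorithms

**Lipschitz bandits.** Kleinberg et al. (2019) determine the optimal regret exponent of each metric space of arms. Our question is analogous, with a pair of measures in place of the space.

**Combinatorial bandits.** Cohen et al. (2017) show that ranking $k$ out of $n\ge2k$ items has regret $\tilde\Theta(k\sqrt{nT})$ in our normalisation; see also Ito et al. (2019). This is BOT for one family of finite marginals. Cohen et al. ask which properties of an action set dictate its regret, and we answer the stochastic form of this question for transportation polytopes.

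**Linear bandits.** Phased elimination has regret $\tilde{\mathcal O}(\sqrt{dT\log|\mathcal A|})$ on $\mathcal A\subset\mathbb R^d$ (Lattimore and Szepesvári, 2020, Ch. 22). Wagenmaker et al. (2021) refine this using Gaussian widths, and obtain an additive bound for a product of two top-$k$ sets. Maiti et al. (2025) treat products of simplices. Proposition 4.2 gives an additive bound without any product structure.

### 3.3 Challenges and contributions

**Challenges.** Three obstacles arise.

**A)** Discretising the marginals separately is wasteful. The precision with which a source must be located depends on the sink it serves.

**B)** Some parts of a plan have many unknown costs but use few routes, while others have few unknowns and use many routes. Standard bounds multiply the two worst cases. The parts cannot be treated separately, because the marginal constraints link them.

**C)** An arbitrary measure has no grid of equal cells on which to build hard instances.

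**Contributions.** We address them in turn.

**1)** We construct two trees, and resolve each source–sink pair at the coarser of its two resolutions while keeping the marginals exact.

**2)** We prove that the extreme plans of this construction are sparse block by block, and give an experimental design which exploits this.

**3)** We construct hard costs from a sparse random sign matrix fitted to the marginals.

## 4 Characterising the regret

### 4.1 The complexity of a pair of marginals

For $h\in(0,1]$, set $w_\mu^h(x):=1/\mu(B(x,h))$ if $\mu(B(x,h))\le1/2$, and $w_\mu^h(x):=0$ otherwise. The second case reflects that there is nothing to learn when a marginal is a single atom. For $\tau\in(0,1]$, define the upper quantile

$$\lambda_\mu(h,\tau):=\min\{t\ge0:\ \mu(w_\mu^h>t)\le\tau\}.$$

With $(X,Y)\sim\mu\otimes\nu$, let

$$U:=w_\mu^h(X)\wedge\lambda_\mu(h,\tau),\qquad V:=w_\nu^h(Y)\wedge\lambda_\nu(h,\tau),\qquad\Gamma(h,\tau):=\tau\,\mathbb E[UV(U+V)].$$

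This completes the definition (1) of $\Phi_T$.

To read the formula, view the problem at resolution $h$ and neglect the rarest mass $\tau$. There are then about $\mathbb EU$ sources and $\mathbb EV$ sinks, so $\mathbb E[UV]$ unknown costs. Moving mass $\tau$ between locations as light as $X$ and $Y$ takes about $\tau(U+V)$ routes, which all share one scalar observation. Learning these routes costs $\sqrt{T\Gamma(h,\tau)}$, while ignoring them costs $Th\tau$.

### 4.2 A reduction to a block-sparse bandit

**Definition 1.** Let $d_k,s_k$ be positive integers. A finite set $\mathcal A\subset\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}$ is *block-sparse* if one coordinate is identically $1$ and every element has at most $s_k$ non-zero coordinates in block $k$. Its *size* is $S:=\sum_kd_ks_k$.

**Proposition 4.1.** *Suppose $\varepsilon:=(1+\Phi_T)/T<1$. From $(\mu,\nu,T)$ one can construct a finite set $\mathcal A\subset\Pi(\mu,\nu)$ such that:*

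1. *for every $c\in\mathscr C$, $\ \min_{\pi\in\mathcal A}\langle c|\pi\rangle-\mathrm{Kant.}(\mu,\nu,c)\lesssim\Lambda^2\varepsilon$;*
2. *either $\mathcal A=\{\mu\otimes\nu\}$, or $\mathcal A$ can be identified with a block-sparse set with $N\lesssim\Lambda^5$ and $S\lesssim\Lambda^7T\varepsilon^2$, on which every $\langle c|\cdot\rangle$ is a linear form.*

Linearity is exact, so the discretisation does not bias the feedback. The construction is in Appendix B.

**Proposition 4.2.** *On a block-sparse set, a linear bandit with mean costs in $[-1,1]$ and standard Gaussian noise admits an algorithm with expected regret $\lesssim N\sqrt{TS\log(eST)}$.*

The point is that $\sum_kd_ks_k$ replaces the usual $(\sum_kd_k)(\sum_ks_k)$. The proof is in Appendix C.

### 4.3 The upper bound: TreeElim

Combining the two propositions gives Algorithm 1. In the trivial cases $\varepsilon\ge1$ and $\mathcal A=\{\mu\otimes\nu\}$, it always plays $\mu\otimes\nu$.

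> **Algorithm 1: `TreeElim`**
>
> **Data:** marginals $(\mu,\nu)$, horizon $T$.
>
> Build $\mathcal A$ as in Proposition 4.1. Set $E:=C_0N^2S\log(eST)$, with $C_0$ a large universal constant.
>
> **For** $j=1,2,\dots$, until round $T$:
> 1. Compute the design $p'$ of Appendix C on $\mathcal A$.
> 2. Play each $a\in\mathcal A$ exactly $\lceil4^jEp'_a\rceil$ times.
> 3. Estimate all costs by least squares on these observations.
> 4. Remove from $\mathcal A$ the plans whose estimate exceeds the smallest by more than $2^{1-j}$.

**Theorem 4.3.** *For all $\mu,\nu$ and $T$, Algorithm 1 guarantees*

$$\mathscr R_T^*(\mu,\nu)\lesssim\Lambda^9\big(1+\Phi_T(\mu,\nu)\big).$$

### 4.4 A matching lower bound

The converse uses finiteness of the Nagata dimension (Lang and Schlichenmaier, 2005), in the following form.

**Assumption 1.** There is $\kappa\in\mathbb N$ such that, for every $h\in(0,1]$, each of $\mathcal M_\mu,\mathcal M_\nu$ is covered by $\kappa$ countable families of Borel sets of diameter at most $h/2$, with distinct sets of a family at distance at least $h/\kappa$.

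This holds with $\kappa=1$ for the discrete metric and with $\kappa=2d+2$ for the metrics on $\mathbb R^d$ of Section 2.1. It also holds on every doubling space. Appendix A.2 shows that it cannot simply be dropped.

**Theorem 4.4.** *Under Assumption 1, for all $\mu,\nu$ and $T$,*

$$\mathscr R_T^*(\mu,\nu)\gtrsim\frac{\Phi_T(\mu,\nu)-1}{\kappa^2\log(e\kappa T)}.$$

**Proof sketch.** *Place disjoint Lipschitz bumps $f_i$ and $g_j$ on light regions of the marginals. Take $c^*=\Delta\sum\theta_{ij}f_i\otimes g_j$ with sparse, symmetric random signs. An informed agent can route a constant fraction of the available mass through negative pairs. The marginal constraints limit the mass that a learner can put on one pair, and hence the rate at which it learns that sign. See Appendix D.2.*

### 4.5 Consequences

In finite problems, the weights matter as well as the numbers of atoms.

**Corollary 4.5.** *Use the discrete metric, and let $\mu$ be uniform on $K\ge2$ points. If $\nu$ is uniform on $K'\ge2$ points, then*

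$$\Phi_T=\min\big\{T,\sqrt{TKK'(K+K')}\big\}.$$

*If $\nu$ has $K'$ atoms of mass $\eta/K'$ and one of mass $1-\eta$, with $0<\eta<1/2$, then*

$$\Phi_T=\min\big\{\eta T,\sqrt{TKK'(\eta K+K')}\big\}.$$

The ranking problem of Cohen et al. (2017) is the case $\eta=K'/K$.

For infinite supports, say that $\mu$ has *type* $(d,p)$ if there are $c_0\in(0,1)$ and $\gamma\ge0$, with $p=(\gamma-1)_+$, such that

$$c_0\,h^{-d}u^{-\gamma}\,\mathbb 1\{h,u\le c_0\}\ \le\ \lambda_\mu(h,u)\ \le\ c_0^{-1}h^{-d}u^{-\gamma}\qquad\text{for all }h,u\in(0,1].$$

Thus $d\ge0$ describes the local structure and $p$ the tail. The following examples use $\rho=1\wedge\|\cdot\|_\infty$. For $s$-Hölder costs, the first entry of the type is divided by $s$.

| Marginal | Type |
|---|---|
| $\mu(B(x,h))\asymp h^d$ on the support, $d>0$ | $(d,0)$ |
| Masses $\asymp k^{-1-1/p}$ on the positive integers | $(0,p)$ |
| Density $\asymp(1+\lVert x\rVert)^{-d-d/p}$ on $\mathbb R^d$ | $(d,p)$ |

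**Corollary 4.6.** *Under Assumption 1, marginals of types $(d,p)$ and $(d',p')$ satisfy*

$$\mathscr R_T^*=\tilde\Theta\big(T^{\frac{D+1}{D+2}}\big),\qquad D:=\max\big\{d+d'+(d\vee d'),\ \ p+p'+(p\vee p')\big\}.$$

Local exponents add to each other, and so do tail exponents, but the two kinds do not add together. This has the following consequence.

**Corollary 4.7.** *Let $\mu$ be uniform on $[0,1]$ and $\nu(\{k\})\propto k^{-2}$ for $k\in\mathbb N$. For Lipschitz costs,*

$$\mathscr R_T^*(\mu,\mu)=\tilde\Theta(T^{4/5}),\qquad\mathscr R_T^*(\nu,\nu)=\tilde\Theta(T^{4/5}),\qquad\mathscr R_T^*(\mu,\nu)=\tilde\Theta(T^{3/4}).$$

*Hence, however one assigns a number to each marginal, the regret exponent is not a coordinatewise non-decreasing function of the two numbers.*

## 5 Conclusion and open directions

The masses of small balls determine the regret of BOT with Lipschitz costs, for every pair of marginals on finite-dimensional spaces. The marginals interact at each resolution and mass level, which is why one number per marginal does not suffice.

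Several questions remain. Our bounds differ by a power of $\log T$ that we have not optimised. Algorithm 1 enumerates the vertices of a polytope, so it is not computationally efficient. We do not know the analogue of (1) for costs smoother than Lipschitz, or on spaces where Assumption 1 fails.

# Appendices

## A Preliminaries

Appendices B and C prove Propositions 4.1 and 4.2. Appendix D proves the theorems, and Appendix E the corollaries.

### A.1 Notation and quantiles

For a set $I$ of positive mass, $\mu_I$ is $\mu$ conditioned on $I$. The function $w_\mu^h$ is Borel, finite $\mu$-a.e., and takes values in $\{0\}\cup[2,\infty]$. Hence

$$\lambda_\mu(h,u)\in\{0\}\cup[2,\infty)\qquad\text{and}\qquad\mu\big(w_\mu^h\ge\lambda_\mu(h,u)\big)\ge u.$$

For $k\in\{1,2\}$ we have $\mathbb EU^k=\int_0^1\lambda_\mu(h,u\vee\tau)^k\,\mathrm du$, with a non-increasing integrand. This integral is at most $\log(e/\tau)\sup_{u\ge\tau}u\lambda_\mu(h,u)^k$. Therefore

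$$\mathbb EU^k\ge u\lambda_\mu(h,u)^k\quad\text{for every }u\in[\tau,1],\tag{2}$$

and, if $\tau\ge1/T$,

$$\mathbb EU^k\le2\Lambda\,u\lambda_\mu(h,u)^k\quad\text{for some }u\in[\tau,1].\tag{3}$$

### A.2 On Assumption 1

On $\mathbb R^d$, let $r:=(h/2)^{1/s}$. For $k=0,\dots,d$, take the family of cubes

$$r\Big(z+\tfrac k{d+1}\mathbf 1+\big[0,\tfrac d{d+1}\big)^d\Big),\qquad z\in\mathbb Z^d.$$

Each coordinate of a point rules out exactly one $k$, so these families cover $\mathbb R^d$. The cubes have $\rho$-diameter at most $h/2$, and those of one family are at least $h/(2d+2)$ apart. On a doubling space, colour a maximal $h/4$-separated set with boundedly many colours so that points of one colour are more than $h$ apart, and take the balls of radius $h/4$.

To see that some assumption is needed, let $\mu$ be uniform on $\{0,1\}^n$ with the normalised Hamming metric. Let $\nu$ be uniform on two points $y_0,y_1$ at distance $1$. By the Efron–Stein inequality, $c(\cdot,y_1)-c(\cdot,y_0)$ has variance at most $1/n$. Any two plans therefore differ in cost by at most $n^{-1/2}$, and $\mathscr R_T^*\le T/\sqrt n$. However, $(h,\tau)=(1/4,1/2)$ gives $U\ge e^{n/8}$ and $V=2$ for large $n$, so $\Phi_T\ge T/8$ once $n$ is large enough.

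## B Proof of Proposition 4.1

Let $G:=T\varepsilon^2\le T$. Since $T\varepsilon>\Phi_T$, definition (1) gives

$$\Gamma(h,\tau)\le G\quad\text{whenever }h\tau\ge\varepsilon.\tag{4}$$

Let $L$ be the largest integer with $8^{-L}\ge\varepsilon$, so that $L+1\le\Lambda$. Let $k_0:=\lceil2\log_2T\rceil+1$. For $0\le\ell\le L$, set

$$h_\ell:=8^{-\ell},\qquad\tau_\ell:=\varepsilon/h_\ell\in[1/T,1],\qquad r_\ell:=5(k_0+1)h_\ell.$$

Note that $r_\ell\tau_\ell\lesssim\Lambda\varepsilon$.

### B.1 The trees

We adapt the cubes of Christ (1990) to nets which cover only part of the mass. We describe the tree of $\mu$; that of $\nu$ is built in the same way.

For $1\le\ell\le L$, let $H_\ell:=\{w_\mu^{h_\ell}\le\lambda_\mu(h_\ell,\tau_\ell)\}$. Then $\mu(H_\ell^c)\le\tau_\ell$, and

$$\mu(B(z,h_\ell))\ge\frac1{2\vee\lambda_\mu(h_\ell,\tau_\ell)}\quad\text{for }z\in H_\ell.\tag{5}$$

Let $Z_\ell$ be a maximal subset of $H_\ell$ with pairwise distances greater than $r_\ell$. It is finite by (5). Let $g_\ell$ send a point to its nearest neighbour in $Z_\ell$ if that neighbour is within $2r_\ell$, with ties broken in a fixed order, and leave it in place otherwise.

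Put $P_\ell:=g_\ell\circ\dots\circ g_L$ and $P_{L+1}:=\mathrm{id}$. Then $P_{\ell+1}$ moves points by at most $2r_\ell/7$. The *core* of level $\ell$ with centre $z\in Z_\ell$ is $Q:=\{P_\ell=z\}$. Since $1/5+2/7<1/2$,

$$B(z,r_\ell/5)\subset Q\subset B(z,3r_\ell).\tag{6}$$

The cores of level $\ell$ cover $H_\ell$, because $1+2/7\le2$. A core which meets a core of smaller level is contained in it, because $P_\ell$ is a function of $P_{\ell+1}$.

Declare the whole space to be the core of level $0$, with an arbitrary centre, and keep it. Inductively, keep a core of level $\ell$ if it lies in a kept core of level $\ell-1$. The kept cores form a finite tree.

Let $\ell(x)$ be the level of the deepest kept core containing $x$. Points of $H_1\cap\dots\cap H_{\ell+1}$ have $\ell(x)>\ell$. Summing the $\tau_k$ gives

$$\mu(\ell(x)\le\ell)\le10\tau_\ell.\tag{7}$$

This also holds for $\ell=L$, since $\tau_L>1/8$.

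Fix a leaf in the subtree of each kept core. Assign $x$ to the leaf fixed for its deepest kept core, and let $\bar x$ be the centre of that leaf. The *cell* of a node is the set of points assigned to leaves of its subtree. We regard cells as nodes, so each has a level. By (6) and (7):

- **(a)** Each cell contains its core. Each cell which is not a leaf is partitioned by its children.
- **(b)** The leaves of level at most $\ell$ have total mass at most $10\tau_\ell$.
- **(c)** If $x,x'$ share a cell of level $\ell$, then $\rho(\bar x,\bar x')\le6r_\ell$.
- **(d)** We have $\rho(x,\bar x)\le6r_{\ell(x)}$, so $\int\rho(x,\bar x)\,\mathrm d\mu\le60\sum_\ell r_\ell\tau_\ell\lesssim\Lambda^2\varepsilon$.

### B.2 Counting cells

Write $I$ for cells of $\mu$ and $J$ for cells of $\nu$, and let $m_\ell,n_\ell$ be their numbers at level $\ell$. Call $\ell$ *active* if $m_\ell,n_\ell\ge2$.

**Lemma B.1.** *At an active level $\ell$, every cell has mass at least $T^{-2}$, and*

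$$\tau_\ell n_\ell\sum_{I\text{ of level }\ell}\frac1{\mu(I)}\lesssim G,\qquad m_\ell n_\ell(m_\ell\wedge n_\ell)\lesssim\Lambda^3G.$$

*The same holds with the marginals exchanged.*

*Proof.* Drop the index $\ell$, and write $\lambda_\mu,\lambda_\nu$ for the quantiles at $(h,\tau)$. If $\lambda_\mu=0$, two centres would have disjoint balls of mass greater than $1/2$. Thus $\lambda_\mu\ge2$, and likewise $\lambda_\nu\ge2$. By (2) and (4), $T\ge\tau^3\lambda_\mu^2\lambda_\nu$, so $\lambda_\mu\le T^2$. The bound on masses now follows from (5) and (6).

We next use ball growing, as in Leighton and Rao (1999). Let $I$ have centre $z$ and mass at most $1/2$. It contains $B(z,jh)$ for all $j\le k_0+1$. Since $2^{k_0}T^{-2}>1$, some $j\in\{1,\dots,k_0\}$ satisfies

$$\mu(B(z,(j+1)h))\le2\beta,\qquad\text{where }\beta:=\mu(B(z,jh))\ge1/\lambda_\mu.$$

For $x\in B(z,jh)$, the ball $B(x,h)$ has mass at most $2\beta\wedge\frac12$. Hence $w_\mu^h(x)\wedge\lambda_\mu\ge1/(2\beta)$. So $I$ contributes at least $1/2$ to $\mathbb EU$, and at least $1/(4\mu(I))$ to $\mathbb EU^2$. There are at least two cells, and at most one has mass above $1/2$. Therefore

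$$m\le4\,\mathbb EU,\qquad\sum_I1/\mu(I)\le8\,\mathbb EU^2,$$

and likewise for $\nu$. With (4), this proves the first inequality.

By (3), there are $u,v\in[\tau,1]$ with $m\le8\Lambda u\lambda_\mu(h,u)$ and $n\le8\Lambda v\lambda_\nu(h,v)$. By symmetry, suppose $u\le v$. Applying (2) and (4) at $(h,u)$ gives

$$G\ge u\cdot u\lambda_\mu(h,u)^2\cdot v\lambda_\nu(h,v)\ge m^2n/(8\Lambda)^3.\qquad\square$$

### B.3 A polytope of plans

A *tile* is a rectangle $I\times J$ formed by two cells of the same level, at least one of which is a leaf. The tiles partition $\mathcal M_\mu\times\mathcal M_\nu$. By (b),

$$\text{every coupling gives mass at most }20\tau_\ell\text{ to the tiles of level at most }\ell.\tag{8}$$

For a vector $a$ indexed by the tiles, let $\pi_a:=\sum a_{IJ}\,\mu_I\otimes\nu_J$. Define the polytope

$$\mathcal P:=\{a\ge0:\ \pi_a\in\Pi(\mu,\nu)\}.$$

Its plans include $\mu\otimes\nu$. We take $\mathcal A$ to be the set of plans given by its vertices.

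The next lemma is a multiscale form of the block approximation of Carlier et al. (2017). It proves the first claim of the proposition, since a linear form on $\mathcal P$ is minimised at a vertex.

**Lemma B.2.** *For every $\pi\in\Pi(\mu,\nu)$ there is $a\in\mathcal P$ with $|\langle c|\pi-\pi_a\rangle|\lesssim\Lambda^2\varepsilon$ for all $c\in\mathscr C$.*

*Proof.* By (d), replacing $c$ by $\bar c(x,y):=c(\bar x,\bar y)$ changes the cost of any coupling by $\lesssim\Lambda^2\varepsilon$. By (c), $\bar c$ oscillates by at most $12r_\ell$ on a product of two cells of level $\ell$.

We modify $\pi$ for $\ell=0,\dots,L$ in turn. Suppose it is proportional to $\mu\otimes\nu$ on each tile of level less than $\ell$. Let $\pi^0,\pi^1,\pi^2$ be its restrictions to the tiles of level less than, equal to, and greater than $\ell$. Replace $\pi^1$ by

$$\tilde\pi^1:=\sum_{I\times J\text{ tile of level }\ell}\pi(I\times J)\,\mu_I\otimes\nu_J.$$

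We now repair the marginals by modifying $\pi^2$. Fix a cell $I$ of level $\ell$, and let $\sigma$ be the first marginal of $\pi^2$ on $I$. Let $\sigma'$ be the restriction to $I$ of $\mu$ minus the first marginal of $\pi^0+\tilde\pi^1$. Then $\sigma'$ is a multiple of $\mu_I$ with the same mass as $\sigma$, so it is non-negative. Also, $\sigma-\sigma'$ is the first marginal of $\tilde\pi^1-\pi^1$ on $I$, so

$$(\sigma-\sigma')_+(I)\le\pi^1(I\times\mathcal M_\nu).$$

Take the Markov kernel on $I$ which leaves $\sigma\wedge\sigma'$ in place and redistributes the rest proportionally to $(\sigma'-\sigma)_+$. It carries $\sigma$ to $\sigma'$. Apply these kernels to the first coordinate of $\pi^2$, and the analogous kernels to the second, obtaining $\tilde\pi^2$.

The measure $\pi^0+\tilde\pi^1+\tilde\pi^2$ is a coupling. Mass has moved only within products of cells of level $\ell$, so $\tilde\pi^2$ is still carried by tiles of level greater than $\ell$, and the induction continues. By (8), the mass moved is at most $3\cdot20\tau_\ell$. The $\bar c$-cost therefore changes by at most $720r_\ell\tau_\ell\lesssim\Lambda\varepsilon$. Summing over $\ell$ concludes. $\square$

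### B.4 Sparsity of the vertices

The *depth* of a cell is the largest level in its subtree. At each active level, group the cells $I$ by their depth and by $\lfloor\log_2(1/\mu(I))\rfloor$, and do the same for $\nu$. By Lemma B.1, there are $\lesssim\Lambda^2$ groups per level. For a group $\mathcal I$ of level $\ell$ and depth $\ell'$, set

$$t(\mathcal I):=\frac{20\tau_\ell}{\min_{I\in\mathcal I}\mu(I)}+\min\Big\{|\mathcal I|,\ \sum_{k=\ell}^{\ell'}n_k\Big\}.\tag{9}$$

Define $t(\mathcal J)$ symmetrically.

**Lemma B.3.** *If $\mathcal I,\mathcal J$ are groups of the same level, a vertex $a$ of $\mathcal P$ has at most $t(\mathcal I)+t(\mathcal J)$ non-zero coordinates in $\mathcal I\times\mathcal J$.*

*Proof.* Since $a$ is a vertex, no non-zero vector $b$ supported in the support of $a$ is such that both marginals of $\pi_b$ vanish. In particular, the support of $a$ in $\mathcal I\times\mathcal J$, viewed as a bipartite graph, is a forest: alternating signs along a cycle would give such a $b$.

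Let $\phi_I:=\sum_Ja_{IJ}/\mu(I)$. A forest has no more edges than non-isolated vertices. By symmetry, it thus suffices to show that at most $t(\mathcal I)$ cells of $\mathcal I$ have $\phi_I>0$.

The first marginal constraint says that $\phi$ sums to $1$ along each path from the root to a leaf. Let $\psi_I\ge0$ be $1$ minus the sum of $\phi$ over $I$ and its ancestors.

If $\psi_I=0$, all the mass of $I$ passes through tiles of level at most $\ell$. By (8), the number of such cells in $\mathcal I$ is at most the first term of (9).

If $\phi_I>0$ and $\psi_I>0$, define $b^I$ to equal $a/\phi_I$ on tiles with first factor $I$, to equal $-a/\psi_I$ on tiles whose first factor is a strict descendant of $I$, and to vanish elsewhere. The first marginal of $\pi_{b^I}$ is zero, since its density on $I$ is $1-1$. These vectors are non-zero and have disjoint supports, so they are linearly independent.

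The second marginal of any combination of the $\pi_{b^I}$ lies in the span of the measures $\nu_J$ with $J$ of level between $\ell$ and $\ell'$. If there were more than $\sum_{k=\ell}^{\ell'}n_k$ such cells $I$, a non-zero combination would have both marginals zero. Their number is therefore at most the second term of (9). $\square$

We can now prove the second claim of the proposition. An inactive level either has no tiles, or has a single cell on one side, say $I$. In the latter case, for each tile $I\times J$, the set $I^c\times J$ is covered by tiles of smaller level. So $a_{IJ}=\nu(J)-\pi_a(I^c\times J)$ is an affine function of the coordinates of smaller level. By induction, $\pi_a$ is an affine function of the coordinates at active levels. If there are none, $\mathcal A=\{\mu\otimes\nu\}$.

Otherwise, keep only those coordinates. Form a block for each pair of groups of the same level, padded with zeros at pairs which are not tiles. It has $d=|\mathcal I||\mathcal J|$ and $s=\lfloor t(\mathcal I)+t(\mathcal J)\rfloor$. Add a constant coordinate as one more block. This makes every $\langle c|\cdot\rangle$ linear and at most doubles the size. We have $N\lesssim\Lambda^5$, and

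$$S\le2\sum_{\ell\text{ active}}\Big(\sum_{\mathcal I}n_\ell|\mathcal I|\,t(\mathcal I)+\sum_{\mathcal J}m_\ell|\mathcal J|\,t(\mathcal J)\Big).$$

Consider a term $n_\ell|\mathcal I|t(\mathcal I)$. Masses within a group agree up to a factor $2$, so the first part of (9) contributes $\lesssim G$ by Lemma B.1.

If $|\mathcal I|=1$, the second part contributes $n_\ell\lesssim\Lambda^3G$. If $|\mathcal I|\ge2$, choose $k\in[\ell,\ell']$ maximising $n_k$. Every cell of $\mathcal I$ has a cell of level $k$ in its subtree, so $m_k\ge|\mathcal I|$. Thus $k$ is active, and the second part contributes at most

$$(L+1)\,m_kn_k(m_k\wedge n_k)\lesssim\Lambda^4G.$$

There are $\lesssim\Lambda^3$ groups in all, so $S\lesssim\Lambda^7G$. $\square$

## C Proof of Proposition 4.2

Order the blocks so that $s_1\le\dots\le s_N$, and consider one phase of Algorithm 1. For this phase, delete each coordinate which, on the surviving actions, is a linear combination of the preceding ones. The actions then span $\mathbb R^{\bar d}$ for some $\bar d\le S$. Blocks have only shrunk, and both the mean cost and the constant function $1$ are still linear forms.

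**The design.** For a probability vector $p$ on the surviving actions, let $\bar p$ be its average with the uniform distribution. Let $\Sigma:=\sum_a\bar p_aaa^\top\succ0$, and let $\Sigma_k$ be its principal submatrix on the first $k$ blocks. Empty determinants equal $1$. Choose $p$ to maximise

$$\Psi(p):=\sum_{k=1}^N\frac1{d_k}\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}},$$

which is a weighted sum of the $D_s$-criteria of Kiefer (1961).

Write $\Sigma=WW^\top$ with $W$ lower triangular, and let $z_k(a)$ be block $k$ of $z(a):=W^{-1}a$. It depends linearly on the first $k$ blocks $a_{\le k}$, and

$$\sum_{i\le k}\|z_i(a)\|^2=a_{\le k}^\top\Sigma_k^{-1}a_{\le k}.$$

Hence $\partial\Psi/\partial p_a=q(a)/2$, where $q(a):=\sum_k\|z_k(a)\|^2/d_k$. Since $\sum_b\bar p_bz(b)z(b)^\top=\mathrm{Id}$, first-order optimality gives

$$q(a)\le\sum_bp_bq(b)\le2\sum_b\bar p_bq(b)\le2N\quad\text{for every }a.\tag{10}$$

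We reduce the support using Batson et al. (2012, Thm. 3.1): if $\sum_iv_iv_i^\top=\mathrm{Id}$ in $\mathbb R^{\bar d}$, there are weights $\omega_i\ge0$, at most $4\bar d$ of them non-zero, with $\mathrm{Id}\preceq\sum_i\omega_iv_iv_i^\top\preceq9\,\mathrm{Id}$. Applied to the vectors $\sqrt{\bar p_a}\,z(a)$, this yields weights $p'$ on at most $4\bar d$ actions with

$$\mathrm{Id}\preceq\sum_ap'_az(a)z(a)^\top\preceq9\,\mathrm{Id}.$$

Testing against the linear form equal to $1$ gives $\sum_ap'_a\le9$. For $n\ge S$, playing each action $\lceil np'_a\rceil$ times thus takes at most $13n$ rounds.

**The estimation error.** Given the past, the least-squares error at $a$ is $\langle z(a),\zeta\rangle$, where $\zeta$ is a centred Gaussian vector with covariance at most $\mathrm{Id}/n$. The vector $a_{\le k}$ has at most $Ns_k$ non-zero entries. So $z_k(a)$ lies in one of at most $(\bar d+1)^{Ns_k}$ fixed subspaces of dimension at most $Ns_k$. The unit sphere of each has a $1/2$-net of at most $5^{Ns_k}$ points. By a union bound, with probability at least $1-T^{-2}$,

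$$|\langle z_k(a),\zeta_k\rangle|\lesssim\|z_k(a)\|\sqrt{Ns_k\log(eST)/n}\quad\text{for all }a,k.$$

By Cauchy–Schwarz and (10), $\sum_k\|z_k(a)\|\sqrt{s_k}\le\sqrt{2NS}$. All errors are therefore at most $\sqrt{E/n}$ if $C_0$ is large enough.

**The regret.** Phase $j$ uses $n=4^jE$, so its errors are at most $2^{-j}$. There are at most $T$ phases, so failures contribute at most $2$ to the expected regret. Without failures, the best action always survives, and actions played in phase $j$ have gap at most $2^{3-j}$.

The phases with $4^jE\le T$ cost at most $\sum_j13\cdot4^jE\cdot2^{3-j}\lesssim\sqrt{TE}$. In later phases every gap is at most $8\sqrt{E/T}$. The total is $\lesssim\sqrt{TE}$. $\square$

## D Regret bounds

### D.1 Proof of Theorem 4.3

If $\varepsilon\ge1$, the regret is at most $2T\le2(1+\Phi_T)$. Otherwise $\log(eST)\lesssim\Lambda$, and Propositions 4.1 and 4.2 bound the regret by a constant times

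$$\Lambda^2T\varepsilon+\Lambda^5\sqrt{T\cdot\Lambda^7T\varepsilon^2\cdot\Lambda}\lesssim\Lambda^9(1+\Phi_T).\qquad\square$$

### D.2 Proof of Theorem 4.4

Pairs $(h,\tau)$ with $\tau<1/T$ contribute at most $1$ to (1). Fix a pair with $\tau\ge1/T$ and $\Gamma(h,\tau)>0$. Set $k:=\lceil\log_2(2\kappa T)\rceil$ and $\delta:=h/(3\kappa k)$.

**Lemma D.1.** *Let $u\in[\tau,1]$ satisfy $\lambda_\mu(h,u)>0$, and put $\alpha:=1/\lambda_\mu(h,u)$. There are finitely many $\delta^{-1}$-Lipschitz functions $f_i:\mathcal M_\mu\to[0,1]$ such that the sets $\{f_i>0\}$ are disjoint and have total mass at most $1/2$, and the numbers $a_i:=\mu(f_i=1)$ satisfy*

$$0<a_i\le\alpha,\qquad\mu(f_i>0)\le2a_i,\qquad\sum_ia_i\ge\frac u{8\kappa}.$$

*Proof.* The set $\{w_\mu^h\ge1/\alpha\}$ has mass at least $u$, so one family from Assumption 1 covers mass at least $u/\kappa$ of it. Let $A_i$ be the non-empty intersections of this set with the members of the family, and let $A_i^r:=\{\rho(\cdot,A_i)\le r\}$. The sets $A_i^{k\delta}$ are disjoint. Each lies in a ball $B(x,h)$ with $x\in A_i$, so it has mass at most $\alpha\le1/2$.

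Discard the indices with $\mu(A_i)\le\frac u{2\kappa}\mu(A_i^{k\delta})$. The remaining $A_i$ have total mass at least $u/(2\kappa)$. For each of them, $\mu(A_i^{k\delta})<2^k\mu(A_i)$, so some $j\in\{0,\dots,k-1\}$ satisfies

$$\mu(A_i^{(j+1)\delta})\le2\mu(A_i^{j\delta}).$$

Let $f_i$ be $j+1-\rho(\cdot,A_i)/\delta$, clipped to $[0,1]$. Then $0<a_i\le\alpha$ and $\mu(f_i>0)\le2a_i$.

Finally, keep finitely many indices so that $\sum_i\mu(f_i>0)\in[u/(4\kappa),1/2]$. If one of these masses is at least $1/4$, keep it alone. Otherwise add indices until the sum first reaches $u/(4\kappa)$. $\square$

**The prior.** By symmetry, suppose $\Gamma(h,\tau)\le2\tau\,\mathbb EU^2\,\mathbb EV$. By (3), there are $u,v\in[\tau,1]$ such that, with $\alpha:=1/\lambda_\mu(h,u)$ and $\beta:=1/\lambda_\nu(h,v)$,

$$\Gamma(h,\tau)\le8\Lambda^2\frac{\tau uv}{\alpha^2\beta}.\tag{11}$$

Lemma D.1 provides $(f_i,a_i)$ for $\mu$ and $(g_j,b_j)$ for $\nu$. Put $a:=\sum a_i$, $b:=\sum b_j$, $M:=a\wedge b$, and

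$$\gamma_{ij}:=\frac{a_ib_j}{a\vee b},\qquad m_{ij}:=a_i\wedge b_j,\qquad p_{ij}:=\frac{\gamma_{ij}}{4m_{ij}}\le\frac14.$$

The matrix $\gamma$ has row sums at most $a_i$, column sums at most $b_j$, and total $M$. Draw independent $\theta_{ij}$ equal to $1$ or $-1$ with probability $p_{ij}$ each, and to $0$ otherwise. Set

$$c^*(x,y):=\Delta\sum_{i,j}\theta_{ij}f_i(x)g_j(y).$$

At most one $f_i$ and one $g_j$ are non-zero at each point, so $c^*\in\mathscr C$ whenever $0<\Delta\le\delta/2$.

**The optimal cost.** Call $(i,j)$ *good* if $\theta_{ij}=-1$ and

$$\sum_{j'\ne j}m_{ij'}\mathbb 1\{\theta_{ij'}=-1\}\le a_i,\qquad\sum_{i'\ne i}m_{i'j}\mathbb 1\{\theta_{i'j}=-1\}\le b_j.$$

These two conditions are independent of $\theta_{ij}$, and by Markov's inequality each fails with probability at most $1/4$. So $(i,j)$ is good with probability at least $p_{ij}/2$. The measure

$$\sum_{(i,j)\text{ good}}\tfrac12m_{ij}\ \mu_{\{f_i=1\}}\otimes\nu_{\{g_j=1\}}$$

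has marginals dominated by $\mu$ and $\nu$, and expected mass at least $M/16$.

It can be completed to a coupling at no cost. Indeed, the source mass remaining in $\bigcup\{f_i>0\}$ is at most $1/2$, so it can all be sent outside $\bigcup\{g_j>0\}$. Every other source has zero cost wherever it is sent. Therefore

$$\mathbb E\,\mathrm{Kant.}(\mu,\nu,c^*)\le-\Delta M/16.\tag{12}$$

**The learner's cost.** We change one coordinate at a time, as in Audibert et al. (2014) and Cohen et al. (2017). Let $x_{t,ij}:=\langle f_i\otimes g_j|\pi_t\rangle$ and $X_{ij}:=\sum_tx_{t,ij}$. The marginal constraints give $0\le x_{t,ij}\le2m_{ij}$ and $\sum_{i,j}X_{ij}\le2MT$.

Fix $(i,j)$. Let $\mathbb P_s$ be the joint law of the other signs and the trajectory, given $\theta_{ij}=s$. The chain rule and $\mathbb P(\theta_{ij}=0)\ge1/2$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})=\frac{\Delta^2}2\,\mathbb E_0\sum_tx_{t,ij}^2\le2\Delta^2m_{ij}\,\mathbb EX_{ij}.$$

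By Pinsker's inequality, $\mathbb P_1$ and $\mathbb P_{-1}$ are within $2\Delta\sqrt{m_{ij}\mathbb EX_{ij}}$ in total variation. Since $X_{ij}\in[0,2m_{ij}T]$,

$$|\mathbb E[\theta_{ij}X_{ij}]|=p_{ij}\,|\mathbb E_1X_{ij}-\mathbb E_{-1}X_{ij}|\le\Delta T\gamma_{ij}\sqrt{m_{ij}\,\mathbb EX_{ij}}.$$

We have $\sum\gamma_{ij}^2m_{ij}\le M\alpha^2\beta/(a\vee b)$. Cauchy–Schwarz and (12) then show that the regret, averaged over the prior, is at least

$$\Delta TM\Big(\frac1{16}-\Delta\sqrt{\frac{2T\alpha^2\beta}{a\vee b}}\Big).$$

Choose

$$\Delta:=\min\Big\{\frac\delta2,\ \frac1{32}\sqrt{\frac{a\vee b}{2T\alpha^2\beta}}\Big\}.$$

The regret is then at least $\Delta TM/32$. Finally, $M\ge\tau/(8\kappa)$ and $M^2(a\vee b)=Mab\ge\tau uv/(8\kappa)^3$. With (11), this yields

$$\mathscr R_T^*\gtrsim\min\Big\{\frac{Th\tau}{\kappa^2\log(e\kappa T)},\ \frac{\sqrt{T\Gamma(h,\tau)}}{\kappa^{3/2}\Lambda}\Big\}.$$

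Taking the supremum over $(h,\tau)$ concludes. $\square$

## E Proofs of the corollaries

**Corollary 4.5.** We have $\Gamma=0$ if $h=1$ or $\tau=1$. Otherwise $U=K$. In the first case $V=K'$, so $\Gamma=\tau KK'(K+K')$. In the second, $V=0$ for $\tau\ge\eta$. For $\tau<\eta$, we have $\mathbb EV=K'$ and $\mathbb EV^2=K'^2/\eta$, so $\Gamma=\tau KK'(K+K'/\eta)$. Let $h\uparrow1$, and let $\tau\uparrow1$ or $\tau\uparrow\eta$ respectively. $\square$

**The table.** For $h<1$, the reciprocal ball masses in the three rows are of order $h^{-d}$, $k^{1+1/p}$ and $h^{-d}(1+\|x\|)^{d+d/p}$. In the last two rows, the mass beyond radius $R\ge1$ is of order $R^{-1/p}$ and $R^{-d/p}$. This gives $\gamma=0$ in the first row and $\gamma=p+1$ in the others.

**Corollary 4.6.** In this proof, constants may depend on the marginals. Let $D_1,D_2$ be the two entries of the maximum defining $D$. For $\tau\ge1/T$, (3) gives $\mathbb EU\lesssim\Lambda h^{-d}\tau^{-p}$ and $\tau\mathbb EU^2\lesssim\Lambda h^{-2d}\tau^{-2p}$, and likewise for $V$. Hence

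$$\Gamma(h,\tau)\lesssim\Lambda^2h^{-D_1}\tau^{-D_2}\le\Lambda^2(h\tau)^{-D}.$$

Conversely, fixing $\tau$ at a small constant gives $\Gamma\gtrsim h^{-D_1}$ for small $h$, by (2). If $D_2>0$, suppose $p\ge p'$ and fix $h$ at a small constant. For small $\tau$, (2) gives $\tau\mathbb EU^2\gtrsim\tau^{-2p}$. It also gives $\mathbb EV\gtrsim\tau^{-p'}$, taking $u=\tau$ if $p'>0$ and $u$ a small constant otherwise. So $\Gamma\gtrsim\tau^{-D_2}$.

Up to logarithms, $\Phi_T$ is therefore $\sup_{\epsilon>0}\min\{T\epsilon,\sqrt{T\epsilon^{-D}}\}=T^{(D+1)/(D+2)}$. Theorems 4.3 and 4.4 conclude. $\square$

**Corollary 4.7.** The types are $(1,0)$ and $(0,1)$, so the three pairs have $D=3,3,2$. A coordinatewise non-decreasing function of one number per marginal would give the mixed pair an exponent at least as large as that of one of the other two pairs. This contradicts $3/4<4/5$. $\square$
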